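# THE EXACT ORDER OF NEWTON'S METHOD FOR GENERALIZED EQUATIONS WITH SOBOLEV OPERATORS AND ALMOST ALL DATA

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Newton's method for $F(x)+G(x)\ni b$ in $\mathbb R^n$, where $n\ge2$, $F'$ is coercive, $G$ is maximal monotone, and $F\in W^{2,p}$ with $n<p<\infty$. Then $F'$ is center-Lipschitz at almost every point, so for $G=0$ the local convergence is quadratic for almost every $b$. We show that this fails for multivalued $G$, and we determine the loss. For every $G$ and almost every $b$ admitting a solution, the local R-order is at least $2-(n-1)/p$. This exponent is optimal. We construct strongly convex complementarity problems on which, for almost every $b$ with a nonzero solution, the order is exactly $2-j/p$, where $j$ is the number of active constraints. No deterministic method that evaluates $F$ and $F'$ at one point per step can guarantee more. If monotonicity is weakened to strong regularity, the guaranteed order falls to $2-n/p$.

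2020 *Mathematics Subject Classification*: 65K15, 65J15, 47H05, 46E35, 90C33.

*Key words and phrases*: generalized equation, Newton's method, center-Lipschitz condition, maximal monotone operator, Sobolev space, complementarity problem, order of convergence, lower bound.

## 1. Introduction

Let $n\ge2$. We ask how fast one can approximate a solution $x^*$ of

$$F(x)+G(x)\ni b.\tag{1}$$

Here $F$ is a continuously differentiable map from an open subset of $\mathbb R^n$ into $\mathbb R^n$, $G$ is a maximal monotone operator on $\mathbb R^n$, and $b\in\mathbb R^n$ is the data. The standard tool is Josephy's generalized Newton method [7]:

$$F(x_k)+F'(x_k)(x_{k+1}-x_k)+G(x_{k+1})\ni b\qquad(k\ge0).\tag{2}$$

Uko [15] proved quadratic convergence for coercive, Lipschitz continuous $F'$. Argyros [2] introduced into this analysis the center-Lipschitz conditions

$$\|F'(x)-F'(x_0)\|\le q_0\|x-x_0\|,\tag{3}$$

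$$\|F'(x)-F'(x^*)\|\le \ell\|x-x^*\|.\tag{4}$$

His semilocal theorem combines (3) with a Lipschitz condition. His local theorem uses (4) alone. Later work has improved the constants [16], introduced majorant functions [14], and treated Hölder derivatives under Robinson's strong regularity [6], [13].

Condition (4) is anchored at a single point, so it can hold far outside the Lipschitz class. If $F\in W^{2,p}$ and $p>n$, Calderón's theorem [4] shows that $F'$ is differentiable, and hence locally center-Lipschitz, at almost every point. For $G=0$ this gives quadratic local convergence for almost every $b$.

A multivalued $G$, however, can send a set of data of positive measure to a null set of solutions. For such $G$, the best conclusion I can draw from the literature is the order $2-n/p$. It follows from Morrey's embedding and the Hölder theorem [6, Thm. 12].

We say that $\{x_k\}$ has *order at least* $\theta>1$ if $\|x_k-x^*\|\le d^{\theta^k}$ for some $d\in(0,1)$ and all large $k$. *Order at most* $\theta$ is defined by the reverse inequality, and *order exactly* $\theta$ means that both hold, with different $d$. For $F\in W^{2,p}$ and $n<p<\infty$ we prove the following.

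- (a) If $F'$ is coercive, then for every maximal monotone $G$ and almost every $b$ admitting a solution, method (2) has local order at least $2-(n-\max\{m,1\})/p$. Here $m$ is the rank of the derivative of the solution map at $b$ (Theorem 2).
- (b) For every $m=0,\dots,n$ this order is attained on a set of data of positive measure, with $q_0$ in (3) arbitrarily small. For complementarity problems with a nonzero solution, each active constraint can cost exactly $1/p$ (Corollary 1 and Example 1).
- (c) No deterministic method that evaluates $F$ and $F'$ at one point per step can guarantee a higher order, even with unlimited memory (Theorem 1).
- (d) Monotonicity is essential. For strongly regular problems, Newton sequences can have order arbitrarily close to $2-n/p$ on a set of data of positive measure (Example 2).

Thus the Lipschitz condition in the semilocal theorem of [2] cannot be replaced by any $L^p$ bound on $F''$ with $p<\infty$, even if a null set of data is discarded.

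Some of the ideas are classical. The case $G=0$ of (a) is the consequence of [4] just described, and I do not claim it as new. The loss $j/p$ on a flat face of codimension $j$ is the one familiar from the trace theorem. Lower bounds for the order of scalar root-finding appear in [3], and in an average setting in [11], [12]. The use of independent random bumps goes back to Bakhvalov (see [10]). Lemma 5 is in the spirit of the variation estimates for monotone maps in [1].

Coordinates are written as superscripts. We write $U(x,r)$ for an open Euclidean ball, $|E|$ for Lebesgue measure, and $e_1,\dots,e_n$ for the standard basis. The letter $C$ denotes constants that may change from line to line.

## 2. Semilocal analysis: a lower bound for every method

In this section we fix $1\le p<\infty$, $0<\varepsilon\le1/4$, and numbers $\theta_0,\dots,\theta_{n-1}$ with

$$1<\theta_j\le2,\qquad \theta_j\ge2-j/p.\tag{5}$$

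With $N$ the normal cone operator of $\mathbb R^n_+$, we take

$$G(x)=N(x)+(g(x^1),\dots,g(x^n)).\tag{6}$$

Here $g:\mathbb R\to\mathbb R$ is nondecreasing, $g(0)=0$, and

$$|g(s)-g(t)|\le C|s-t|\log\frac{e}{|s-t|}\qquad(0<|s-t|\le1).\tag{7}$$

The operator $G$ is the subdifferential of a closed proper convex function, so it is maximal monotone. The main case is $g=0$, when (1) is the complementarity problem

$$x\ge0,\qquad F(x)-b\ge0,\qquad\langle x,F(x)-b\rangle=0.$$

A nonzero $g$ is needed only in Example 1.

Our operators will be gradients, $F=\nabla\Phi$. A *method* is a sequence of Borel maps, the $k$th of which computes $x_k$ from $b$ and from the values $\Phi(x_l),F(x_l),F'(x_l)$ for $l<k$. The maps may depend in any way on $G$ and on the parameters above.

We now construct a random operator. Fix $\chi\in C_c^\infty((-2,2)^n)$ equal to $1$ near $[-1,1]^n$. For each nonempty $I\subseteq\{1,\dots,n\}$ put $i=\min I$, $j=n-\operatorname{card}I$, $\theta=\theta_j$, and

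$$\delta_1=1,\qquad\delta_{k+1}=8^{-k}\delta_k^{\theta}.\tag{8}$$

The dependence of $i,j,\theta,\delta_k$ on $I$ is suppressed. Since $\sum_k k\theta^{-k}<\infty$, we have

$$\delta_{k+1}\le8^{-k}\delta_k,\qquad\log(1/\delta_k)\le C\theta^k\le C2^k.\tag{9}$$

An *index* is a triple $\alpha=(I,k,z)$ with $k\ge1$ and $z\in\delta_k\mathbb Z^n$, where $z^l=0$ for $l\notin I$ and $z^l\ge3\delta_k^{\theta-1}$ for $l\in I$. Put $Q_\alpha=z+(-2\delta_k,2\delta_k)^n$ and

$$\Phi_\alpha(x)=\varepsilon_0\,2^{-k}\delta_k^{\theta}\,(x^i-z^i)\,\chi\!\left(\frac{x-z}{\delta_k}\right),\tag{10}$$

where $\varepsilon_0>0$ is chosen below. We record three facts.

- For fixed $I$ and $k$, each point lies in at most $4^n$ of the cubes $Q_\alpha$.
- On $Q_\alpha$ we have $x^i>\delta_k^{\theta-1}$, because $\delta_k\le\delta_k^{\theta-1}$.
- On $z+[-\delta_k,\delta_k]^n$ we have $\nabla\Phi_\alpha=\varepsilon_04^k\delta_{k+1}e_i$, by (8).

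Let $\xi=(\xi_\alpha)$ be independent random variables, uniform on $[0,1]$, and set

$$\Phi(x)=\tfrac12\|x\|^2+\sum_\alpha\xi_\alpha\Phi_\alpha(x),\qquad F=\nabla\Phi.\tag{11}$$

**Lemma 1.** *If $\varepsilon_0$ is small enough, then for every $\xi$ we have $\Phi\in C^2(\mathbb R^n)$, $F\in W^{2,p}_{\rm loc}$, $F(0)=0$, and*

$$\|F'(x)-\mathrm{Id}\|\le\varepsilon\min\{1,\|x\|\},\qquad\|F''\|_{L^p(K)}\le\varepsilon\tag{12}$$

*for all $x\in\mathbb R^n$ and all unit cubes $K$ with sides parallel to the axes.*

*Proof.* For $0\le\nu\le3$, the derivatives of $\Phi_\alpha$ of order $\nu$ are bounded by $C\varepsilon_02^{-k}\delta_k^{1+\theta-\nu}$. By the bounded overlap of the cubes, the series in (11) converges uniformly together with its first two derivatives.

No cube contains $0$, so $F(0)=0$. On $Q_\alpha$ we have $\delta_k^{\theta-1}\le\min\{1,\|x\|\}$. Summing over $I$ and $k$ gives
$$\|F'(x)-\mathrm{Id}\|\le C\varepsilon_0\min\{1,\|x\|\}.$$

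By (5), the third derivative of the sum of the terms with given $I$ and $k$ is bounded by $C\varepsilon_02^{-k}\delta_k^{-j/p}$. It vanishes outside the set $\{|x^l|<2\delta_k\text{ for }l\notin I\}$, which meets $K$ in volume at most $(4\delta_k)^j$. Its $L^p(K)$ norm is therefore at most $C\varepsilon_02^{-k}$. These bounds are summable, and (12) follows for small $\varepsilon_0$. ■

Fix such an $\varepsilon_0$. Then $\Phi$ is strongly convex, so (1) has a unique solution $x^*=x^*(b,\xi)$. It is continuous in $(b,\xi)$ for the product topology, and the iterates of any method are Borel functions of $(b,\xi)$.

Put $r_k=5\sqrt n\,\delta_k$. By (9) there is $k_1$ such that, for every $I$,

$$r_{k+1}\le\delta_k/2\qquad(k\ge k_1).\tag{13}$$

Given a method, let $\tau_\alpha$ be its first iterate in $Q_\alpha$, if there is one. For $\alpha=(I,k,z)$ with $k\ge k_1$, let $A_\alpha$ be the event that
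$$x^*\in z+[-\delta_k/2,\delta_k/2]^n,\qquad\tau_\alpha\text{ exists},\qquad\|\tau_\alpha-x^*\|<r_{k+1}.$$

**Lemma 2.** *For every method and every $b$ we have $\sum_\alpha\mathbb P(A_\alpha)<\infty$.*

*Proof.* Fix $\alpha$ and all the variables except $\xi_\alpha$. Changing $\xi_\alpha$ does not change $\Phi$, $F$ or $F'$ outside $Q_\alpha$. This has two consequences.

First, whether $x^*\in Q_\alpha$ does not depend on $\xi_\alpha$. Indeed, a solution lying outside $Q_\alpha$ for one value of $\xi_\alpha$ is the solution for all values.

Second, by induction on the step, the iterates up to and including the first one in $Q_\alpha$ do not depend on $\xi_\alpha$. So neither the existence nor the value of $\tau=\tau_\alpha$ depends on $\xi_\alpha$.

Suppose $A_\alpha$ occurs. By (13), $\tau\in z+[-\delta_k,\delta_k]^n$. Also $(x^*)^i>0$, so $F^i(x^*)+g((x^*)^i)=b^i$. Since $F$ is $2$-Lipschitz, (7) and (9) give

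$$|F^i(\tau)+g(\tau^i)-b^i|\le2r_{k+1}+Cr_{k+1}\log(e/r_{k+1})\le C2^k\delta_{k+1}.\tag{14}$$

The expression inside the absolute value is affine in $\xi_\alpha$ with slope $\varepsilon_04^k\delta_{k+1}$. Hence (14) confines $\xi_\alpha$ to an interval of length at most $C2^{-k}$.

Integrating over the remaining variables and using the first consequence, we obtain
$$\mathbb P(A_\alpha)\le C2^{-k}\,\mathbb P(x^*\in Q_\alpha).$$
For fixed $I$ and $k$, the probabilities on the right sum to at most $4^n$. Summing over $I$ and $k$ proves the lemma. ■

**Theorem 1.** *Assume (5)–(7) and fix any method. Then for almost every $\xi$ the operator (11), which satisfies (12), has the following property. For almost every $b\in\mathbb R^n$ with $x^*\ne0$ there is $d\in(0,1)$ such that*

$$\|x_k-x^*\|\ge d^{\,\theta_j^k}\qquad(k\ge0),\tag{15}$$

*where $j$ is the number of zero coordinates of $x^*$.*

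*Proof.* By Lemma 2 and the Borel–Cantelli lemma, for each $b$ almost surely only finitely many $A_\alpha$ occur. By Fubini's theorem, for almost every $\xi$ this holds for almost every $b$. Fix such a pair with $x^*\ne0$, and let $I=\{l:(x^*)^l>0\}$.

Since $\delta_k^{\theta-1}\to0$, there is $k_0\ge k_1$ with the following property. For every $k\ge k_0$ there is an index $\alpha=(I,k,z)$ such that $x^*\in z+[-\delta_k/2,\delta_k/2]^n$ and $A_\alpha$ does not occur. For this index,
$$U(x^*,r_{k+1})\subseteq Q_\alpha\subseteq U(x^*,r_k).$$

Let $T_k\in\{0,1,\dots,\infty\}$ be the first step at which an iterate lies in $U(x^*,r_k)$. Suppose $k\ge k_0$ and $T_{k+1}<\infty$. Then $\tau_\alpha$ exists and is produced at a step $T$ with $T_k\le T\le T_{k+1}$. Since $A_\alpha$ does not occur, $T\ne T_{k+1}$. Thus $T_{k+1}\ge T_k+1$, and this is also true when $T_{k+1}=\infty$.

It follows that $T_{k+k_0+1}>k$ for all $k\ge0$. By (9),
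$$\|x_k-x^*\|\ge r_{k+k_0+1}\ge\exp(-C\theta^{k_0+1}\theta^k),$$
which is (15). ■

**Remark 1.** With $x_0=0$, these problems satisfy the structural hypotheses of [2, Thm. 1] other than the Lipschitz condition. Indeed $0\in G(0)$, $F'(0)=\mathrm{Id}$, and (3) holds on all of $\mathbb R^n$ with $q_0=\varepsilon$.

By (12) and Lemma 3 below, iteration (2) is well defined and reduces the error by a factor of at most $2\varepsilon/(1-\varepsilon)\le2/3$ at each step, from any starting point. Its step depends continuously on $b$, $x_k$, $F(x_k)$ and $F'(x_k)$, so it is a method in our sense.

**Remark 2.** Fubini's theorem can also be applied with $x_0$ as a further variable. For Newton's method and almost every $\xi$, this gives (15) for almost every pair $(b,x_0)$ with $x^*\ne0$. So the lower bound is not caused by a distant starting point.

**Remark 3.** If $p\le n-1$, then (5) allows $\theta_{n-1}$ to be arbitrarily close to $1$. In that range no method can guarantee any fixed order greater than $1$ for almost all data.

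## 3. Local analysis: the matching upper bound

In this section $D\subset\mathbb R^n$ is an open ball, $n<p<\infty$, and $F\in W^{2,p}(D;\mathbb R^n)$ is identified with its $C^1$ representative. The operator $G$ is any maximal monotone operator. We assume that there are $a\ge0$ and $c>-a$ such that

$$\langle y-y',x-x'\rangle\ge a\|x-x'\|^2,\qquad\langle F'(z)h,h\rangle\ge c\|h\|^2\tag{16}$$

whenever $y\in G(x)$, $y'\in G(x')$, $z\in D$ and $h\in\mathbb R^n$.

In [2, Thm. 2], coercivity is required only at the solution. Our assumption loses nothing, because by continuity of $F'$ all such solutions lie in countably many balls on which a condition (16) holds.

**Lemma 3.** *Let $x^*\in D$ solve (1). For each $x_k\in D$, inclusion (2) has a unique solution, and*
$$(a+c)\|x_{k+1}-x^*\|\le\|F(x^*)-F(x_k)-F'(x_k)(x^*-x_k)\|.$$

*Proof.* Unique solvability is Uko's lemma [15, Lemma 2.2], also stated as [2, Lemma 1]. It says that $M+G$ has an everywhere defined single-valued inverse whenever $M$ is linear and $\langle Mh,h\rangle\ge c\|h\|^2$ with $c>-a$.

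Monotonicity of $G$ at $x_{k+1}$ and $x^*$ gives
$$a\|x_{k+1}-x^*\|^2\le\langle F(x^*)-F(x_k)-F'(x_k)(x_{k+1}-x_k),\,x_{k+1}-x^*\rangle.$$
Add $\langle F'(x_k)(x_{k+1}-x^*),x_{k+1}-x^*\rangle$ to both sides and use (16). ■

Dividing $F$, $G$ and $b$ by $a+c$, we may assume that $a+c=1$. Let $B=(F+G)(D)$ be the set of data for which (1) has a solution in $D$. This set is $\sigma$-compact.

The restriction of $F+G-\mathrm{Id}$ to $D$ is monotone. Extend it to a maximal monotone operator $A$. By Minty's theorem [9], $S=(\mathrm{Id}+A)^{-1}$ is single-valued on all of $\mathbb R^n$ and satisfies

$$\langle S(b)-S(b'),b-b'\rangle\ge\|S(b)-S(b')\|^2.\tag{17}$$

For $b\in B$, the point $S(b)$ is the unique solution of (1) in $D$. The map $S$ is $1$-Lipschitz, so
$$m(b)=\operatorname{rank}S'(b)$$
is defined almost everywhere. At density points of $B$ it does not depend on the choice of $A$.

Define the finite measure $\mu(E)=\int_{E\cap D}\|F''\|^p\,dx$. Morrey's inequality [5] states that, when $\bar U(x,r)\subset D$,

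$$\|F'(y)-F'(y')\|\le Cr^{1-n/p}\mu(U(x,r))^{1/p}\qquad(y,y'\in\bar U(x,r)).\tag{18}$$

Write $E_k=\|x_k-x^*\|$. For small $E_k$, Lemma 3 and (18) give

$$E_{k+1}\le C\big[E_k^{2p-n}\mu(U(x^*,E_k))\big]^{1/p}.\tag{19}$$

In particular, (2) converges superlinearly from every point near $x^*$. It remains to estimate how much mass $\mu$ can place near a typical solution.

**Lemma 4.** *Let $1\le m\le n$. For almost every $b$ with $m(b)\ge m$ there is $C_b$ such that $\mu(U(S(b),r))\le C_br^m$ for all $r>0$.*

*Proof.* Let $Z$ be the Borel set of points $x$ with $\limsup_{r\to0}r^{-m}\mu(U(x,r))=\infty$. Since $\mu$ is finite, the density theorem [8, Thm. 6.9] shows that $Z$ has $m$-dimensional Hausdorff measure zero.

Let $P$ be a translate of an $m$-dimensional coordinate subspace. By the area formula [5], the $m$-dimensional Jacobian of $S|_P$ vanishes almost everywhere on $P\cap S^{-1}(Z)$. By Fubini's theorem, at almost every $b\in S^{-1}(Z)$ any $m$ columns of $S'(b)$ are linearly dependent, so $m(b)<m$. ■

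Lemma 4 says nothing where $S'(b)=0$. Such data can have positive measure even when $S$ is not constant near any of them. The next lemma handles this case by using monotonicity. Put
$$\omega(b,\rho)=\max_{\|b'-b\|\le\rho}\|S(b')-S(b)\|,$$
so that $\omega(b,\rho)\le\rho$.

**Lemma 5.** *Let $\beta>1$ and let $K$ be a cube with sides parallel to the axes. There is $C=C(n,\beta,K)$ such that, for all $y\in\mathbb R^n$ and $\rho>0$,*

$$\int_{\{b\in K:\ \|S(b)-y\|<\omega(b,\rho)\}}\omega(b,\rho)^\beta\,db\le C\rho^{\beta+1}.\tag{20}$$

*Proof.* For $0<r\le\rho$ let
$$K_r=\{b\in K:\ r/2<\omega(b,\rho)\le r,\ \|S(b)-y\|\le r\}.$$
We claim that

$$|K_r|\le C\rho^2/r.\tag{21}$$

Granting this, the integral in (20) is at most $C\rho^2\sum_{l\ge0}(2^{-l}\rho)^{\beta-1}$, which proves the lemma.

Let $b\in K_r$. Choose $b'$ with $\|b'-b\|\le\rho$ such that $v=S(b')-S(b)$ satisfies $\|v\|>r/2$. Choose $u\in\{\pm e_1,\dots,\pm e_n\}$ with $\langle v,u\rangle\ge\|v\|/\sqrt n$. Put $h=2\sqrt n\,\rho$ and $w=b+hu$. Monotonicity of $S$ at $w$ and $b'$ gives
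$$\langle S(w)-S(b),w-b'\rangle\ge\langle v,w-b'\rangle\ge2\rho\|v\|-\rho\|v\|=\rho\|v\|.$$
Since $\|w-b'\|\le3\sqrt n\,\rho$, we get $\|S(w)-S(b)\|\ge r/(6\sqrt n)$. Then (17) yields

$$\langle S(b+hu)-S(b),u\rangle\ge\gamma,\qquad\text{where }\gamma=\frac{r^2}{36nh}.\tag{22}$$

Now fix $u$ and a line $\{b_0+tu:t\in\mathbb R\}$. The function $\varphi(t)=\langle S(b_0+tu),u\rangle$ is nondecreasing. Let $T$ be the set of $t$ for which $b_0+tu$ belongs to $K_r$ and satisfies (22).

The set $\varphi(T)$ lies in an interval of length $2r$, so it is covered by at most $2r/\gamma+1$ half-open intervals of length $\gamma$. If $t,t'\in T$ and $t'\ge t+h$, then $\varphi(t')\ge\varphi(t)+\gamma$. Hence points of $T$ whose values lie in the same interval are less than $h$ apart. Therefore
$$|T|\le h(2r/\gamma+1)=72nh^2/r+h\le C\rho^2/r.$$
Integrating over the lines parallel to $u$ that meet $K$, and summing over the $2n$ choices of $u$, we obtain (21). ■

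**Theorem 2.** *Let $F\in W^{2,p}(D;\mathbb R^n)$ with $n<p<\infty$, let $G$ be maximal monotone, and assume (16). For almost every $b\in B$, method (2) converges to $x^*=S(b)$ from all starting points near $x^*$, and every sequence generated by (2) that converges to $x^*$ has order at least*

$$\theta(b)=2-\frac{n-\max\{m(b),1\}}{p}\ \ge\ 2-\frac{n-1}{p}.\tag{23}$$

*If $m(b)\ge1$, then moreover, for $x$ near $x^*$ and for large $k$,*

$$\|F'(x)-F'(x^*)\|\le C_b\|x-x^*\|^{\theta(b)-1},\qquad\|x_{k+1}-x^*\|\le C_b\|x_k-x^*\|^{\theta(b)}.\tag{24}$$

*Proof.* Local convergence was noted after (19). If $m(b)\ge1$, then (24) follows from Lemma 4, (18) and (19), and it implies the stated order. It remains to prove that, for almost every $b\in B$, the order is at least $\theta=2-(n-1)/p$.

Define
$$W(b,\rho)=\omega(b,\rho)^{2p-n}\,\mu\big(U(S(b),\omega(b,\rho))\big).$$
This function is Borel in $b$ and nondecreasing in $\rho$. Since $2p-n>1$, Tonelli's theorem and Lemma 5 give, for each cube $K$ as in that lemma,
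$$\int_KW(b,\rho)\,db\le C\mu(D)\rho^{2p-n+1}=C\mu(D)\rho^{p\theta}.$$
Hence $\sum_{l\ge1}l^{-2}2^{lp\theta}W(b,2^{-l})<\infty$ for almost every $b$. For such $b$, monotonicity in $\rho$ gives

$$W(b,\rho)^{1/p}\le C_b\,\rho^\theta\log^2(1/\rho)\qquad(0<\rho\le1/2).\tag{25}$$

Fix such a $b\in B$ and a Newton sequence converging to $x^*$. Discarding finitely many terms, we may assume that $\bar U(x^*,E_k)\subset D$ and $E_{k+1}\le E_k$ for all $k$. Put
$$v_k=F(x_{k+1})-F(x_k)-F'(x_k)(x_{k+1}-x_k),\qquad\rho_k=\|v_k\|.$$
By (2), $b+v_k\in F(x_{k+1})+G(x_{k+1})$. Thus $x_{k+1}=S(b+v_k)$, and

$$E_{k+1}\le\omega(b,\rho_k)\le\rho_k.\tag{26}$$

Both $x_{k+1}$ and $x_{k+2}$ lie in $\bar U(x^*,E_{k+1})$. So (18) and (26) give
$$\rho_{k+1}\le C\big[E_{k+1}^{2p-n}\mu(U(x^*,E_{k+1}))\big]^{1/p}\le C\,W(b,\rho_k)^{1/p}.$$

If some $\rho_k$ is zero, the sequence reaches $x^*$ and stays there. Otherwise $u_k=\log(1/\rho_k)$ tends to infinity, and (25) shows that for large $k$
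$$u_{k+1}\ge\theta u_k-2\log u_k-C\ge\theta u_k(1-u_k^{-1/2}).$$
Since $\theta>1$, the numbers $u_k$ eventually grow at least geometrically. The product of the factors $1-u_k^{-1/2}$ over large $k$ is therefore positive. Consequently $u_k\ge\kappa\theta^k$ for some $\kappa>0$ and all large $k$. Now (26) gives the stated order. ■

**Corollary 1.** *Let $n<p<\infty$ and $0<\varepsilon\le1/4$. There is a strongly convex $\Phi\in C^2(\mathbb R^n)$ whose gradient $F$ satisfies (12) and has the following properties. In both, Newton's method starts at $x_0=0$.*

(i) *For the equation $F(x)=b$, it converges Q-quadratically for almost every $b$.*

(ii) *For the complementarity problem $F(x)+N(x)\ni b$, it converges for every $b$. For almost every $b$ with $x^*\neq0$, its order is exactly $2-j/p$, where $j$ is the number of zero coordinates of $x^*$. Each $j\in\{0,\dots,n-1\}$ occurs on a nonempty open set of data.*

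*Proof.* Take $F$ from Theorem 1, applied to Newton's method with $g=0$ and $\theta_j=2-j/p$. In both problems convergence follows from (12) and Lemma 3. We apply Theorem 2 on the balls $U(0,R)$, $R=1,2,\dots$.

For the equation, $S=F^{-1}$ has rank $n$, and (i) follows from (24).

For (ii) we use Robinson's normal map. Let $w_+$ denote the componentwise positive part of $w$, and consider

$$w\mapsto b=w+(F(w_+)-w_+).\tag{27}$$

By (12), this is a bi-Lipschitz homeomorphism of $\mathbb R^n$ and a $C^1$ diffeomorphism on each open orthant. Since $F(w_+)-b=w_+-w$ is nonnegative and orthogonal to $w_+$, the solution is $x^*=w_+$.

The images of the open orthants are open and cover almost all data. On the image of an orthant with $j$ negative coordinates, $x^*$ has $j$ zero coordinates and $m(b)=n-j$. For $j\le n-1$, Theorem 2 gives order at least $2-j/p$, and Theorem 1 gives order at most $2-j/p$. ■

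**Remark 4.** The slow data in Corollary 1 are not rare. In (27) we have $\|b-w\|\le2\varepsilon\|b\|$, so $w$ and $b$ have the same signs whenever $\min_l|b^l|>2\varepsilon\|b\|$. In any ball centered at $0$, the proportion of data with order less than $2$ therefore tends to $1-2^{1-n}$ as $\varepsilon\to0$.

**Remark 5.** For $m(b)=n$, the first inequality in (24) is condition (4) near $x^*$, and Lemma 3 recovers the quadratic convergence asserted in [2, Thm. 2]. We have not used the constants given there, which need correction. Take $F(x)=x-x^3$ on $[-0.48,0.48]$ with $G=0$ and $b=0$. Then $\ell=1.44$, and the stated radius $2/(3\ell)$ exceeds $0.46$. Yet $\pm1/\sqrt5=\pm0.447\ldots$ is a cycle of Newton's method.

**Remark 6.** Theorem 2 is finite-dimensional, and its constants depend on $b$. For $n-1<p\le n$, Theorem 1 still limits the order to $2-(n-1)/p$, but I have not proved a matching convergence result in that range.

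We end with two examples. The first shows that (23) is also exact for rank zero. The second shows that Theorem 2 fails without monotonicity.

**Example 1.** Construct a Cantor set $\Gamma\subset[1,2]$ whose $l$th stage consists of $2^l$ intervals of length $\lambda_l=2^{-l}/(l+1)$. Then $|\Gamma|=0$. Let $\nu$ be the probability measure giving mass $2^{-l}$ to each interval of stage $l$, and put $g(t)=\nu((-\infty,t])$.

An interval of length $t\in(\lambda_{l+1},\lambda_l]$ meets at most three intervals of stage $l$. Its mass is therefore at most $3\cdot2^{-l}\le6(l+2)t$, where $l\le\log_2(1/t)$. Hence (7) holds.

Take $G$ from (6), and take $F$ from Theorem 1 for Newton's method with $\theta_j=2-j/p$. The function $f(t)=F^1(te_1)+g(t)$ is an increasing homeomorphism of $[0,\infty)$ with a Lipschitz inverse. On the open set
$$O=\{b:\ b^1>0,\ \ b^l<F^l(f^{-1}(b^1)e_1)\text{ for }l>1\}$$
the solution is $S(b)=f^{-1}(b^1)e_1$.

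The Stieltjes measure of $f$ dominates $\nu$, so $|f(\Gamma)|\ge1$. Since $|\Gamma|=0$, the derivative of $f^{-1}$ vanishes almost everywhere on $f(\Gamma)$. Thus the set $\{b\in O:b^1\in f(\Gamma)\}$ has positive measure, and $m(b)=0$ almost everywhere on it. There $x^*$ has $n-1$ zero coordinates. By Theorems 1 and 2, the order is exactly $2-(n-1)/p$ almost everywhere on this set.

**Example 2.** Fix $\theta\in(2-n/p,2)$ and let $F(x)=\|x\|^\theta e_1$. Then $F\in W^{2,p}_{\rm loc}$.

Let $\Gamma\subset\mathbb R$ now be the closed set obtained by deleting, for each $l\ge1$, the open intervals of radius $2^{-l}/(10l^2)$ centered at the points of $2^{-l}\mathbb Z$. At most $\pi^2/30<1$ of the interval $[0,1]$ is deleted, so $\Gamma$ has positive measure. Put
$$S(b)=\operatorname{dist}(b^1,\Gamma)\,e_1,\qquad G(x)=S^{-1}(x)-F(x).$$
Then $(F+G)^{-1}=S$ is single-valued and $1$-Lipschitz, so (1) is strongly regular at every solution. Newton steps near a solution are locally unique.

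Let $b^1\in\Gamma$ be a density point of $\Gamma$, so that $x^*=0$. For $s,s'>0$, iteration (2) leads from $se_1$ to $s'e_1$ precisely when

$$s'=\operatorname{dist}\big(b^1+R(s,s'),\Gamma\big),\qquad R(s,s')=(\theta-1)s^\theta+(s')^\theta-\theta s^{\theta-1}s'.\tag{28}$$

For small $t>0$ put $t'=t^\theta/\log^3(1/t)$. We claim that for every $s'\in[t'/2,t']$ there is $s\in[t/2,t]$ satisfying (28).

Uniformly in these ranges, $R(s,s')=(\theta-1)s^\theta+o(t^\theta)$. Fix numbers with $(\theta-1)2^{-\theta}<\kappa_1<\kappa_2<\theta-1$. As $s$ varies over $[t/2,t]$, the point $b^1+R(s,s')$ covers the interval $b^1+[\kappa_1t^\theta,\kappa_2t^\theta]$.

This interval contains a point of $\Gamma$, because $b^1$ is a density point. It also contains a point of $2^{-l}\mathbb Z$ with $2^{-l}$ comparable to $t^\theta$. That point has distance at least $2^{-l}/(10l^2)\ge t'$ from $\Gamma$ when $t$ is small. The intermediate value theorem proves the claim.

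Take $t_0$ small and set $t_{k+1}=t_k'$. Working backwards, the claim gives Newton sequences of every finite length with $x_k\in[t_k/2,t_k]e_1$. By compactness there is an infinite one. The numbers $u_k=\log(1/t_k)$ satisfy $u_{k+1}=\theta u_k+3\log u_k$, so $u_k\le C\theta^k$. The sequence therefore has order at most $\theta$.

Hence, for a set of data of positive measure, there are convergent Newton sequences of order at most $\theta$ starting arbitrarily near the solution. Since $\theta>2-n/p$ was arbitrary, the Hölder exponent $2-n/p$ cannot be improved for strongly regular problems, even for almost all data.
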